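# Asymptotic convexity under fixed noise in two-time-scale stochastic mixed-integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost-to-go functions of multistage stochastic mixed-integer programs are known to approach convex functions when the random right-hand sides become very dispersed. We prove that time can take the place of dispersion. In our model, a fixed number of mixed-integer stages, with complete recourse and bounded level sets, are separated by $N$ operating periods. Each period has its own random input and its own mixed-integer decision. Within a stage, the periods are i.i.d., use finitely many bounded decision sets, and interact only through a cumulative balance that is settled at the end of the stage. The noise is fixed and may be arbitrarily small, provided that it has a density and an exponential moment. We show that every cost-to-go function with $n\ge2$ periods left in its stage is uniformly within $O((\log n)^8/\sqrt n)$ of its convex envelope. An aggregated linear program supplies the slopes of cuts that are tight to this accuracy. It also leads to an integer feasible policy with additive optimality gap $O((\log N)^8/\sqrt N)$. The convergence can fail without noise, or if the balance incurs a cost in every period.

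**Keywords:** Stochastic programming, Mixed-integer programming, Two time scales, Asymptotic convexity

## 1 Introduction

Multistage stochastic mixed-integer programs (M-SMIPs) often combine many small operating decisions with a few strategic ones [13, 21]. For example, a producer may commit units every day, while its cumulative emissions, fuel use or deliveries are settled once per year. Integrality makes the cost-to-go functions of such a model non-convex. Hence the affine cuts of stochastic dual dynamic programming [19] need not describe them accurately.

Randomness can remove this obstacle. For two-stage models, there are convex approximations whose error vanishes as the density of the right-hand side flattens [14, 22, 24]; see also [15]. Lin, Romeijnders and van Beesten [17] recently extended this *asymptotic convexity* to M-SMIPs and to partly deterministic right-hand sides. In these results, the noise observed between two consecutive decisions must be large compared with one integer step. This is restrictive when decisions are frequent, since the forecast error of one day may be far smaller than the output of one unit.

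In this paper, we keep the noise distribution fixed and increase the number $N$ of operating periods between two settlements. The accumulated noise then has order $\sqrt N$. However, the results of [17] cannot be applied to this sum. The decision maker reacts after each increment and can keep the balance within a bounded distance of a kink or a jump of the settlement cost. The distribution of the state therefore need not flatten at all. Revealing the noise in advance does not help either, because this changes the value by an amount that need not vanish (Example 1).

We show that the cost-to-go functions nevertheless become convex. The proof measures costs relative to the dual prices of a linear program (LP). The operating decisions can steer the state close to a minimizer of the resulting reduced cost-to-go function. The noise then allows us to imitate an optimal policy started exactly at that minimizer. Repeating this argument shows that, from typical states, the reduced cost-to-go is almost equal to its global infimum. Such a state is almost a point of contact with an affine minorant.

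Our contributions are the following. They hold for a fixed number of settlements under Assumption 1: complete recourse, bounded level sets, finitely many bounded operating sets, and noise that is i.i.d. within a stage, with a density and an exponential moment. No nondegeneracy condition is needed.

- Every cost-to-go function with $n\ge 2$ operating periods left in its stage is within $C(\log n)^8/\sqrt n$ of its convex envelope (Theorem 3). Up to logarithms, this is the order that total variation bounds give when $n$ normal increments arrive at once.
- Almost tight cuts are obtained by lifting the Benders cuts of an LP in which each stage is aggregated into a single decision (Theorem 3). This is true even though the values of that LP may have a non-vanishing error.
- An explicit integer feasible policy is within $C(\log N)^8/\sqrt N$ of optimal (Theorem 4). It follows the LP, except in the last $O((\log N)^4)$ periods of each stage, where it solves a dynamic program. Its first-stage decision requires only the LP and one deterministic mixed-integer program.

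Three other lines of work are related. The Shapley–Folkman theorem bounds the non-convexity of a sum of many small deterministic decisions by a constant [4]. Integer value functions are convex on cosets of a suitable lattice [11, 16], and cuts indexed by cosets are developed in [20]. Finally, in online allocation with finitely many types, suitable policies have bounded regret against the hindsight optimum [1, 8, 25]. Our tracking rule is a variant of the rule of Vera and Banerjee [25]. Their model has hard budgets and no additive noise, so it is not a special case of ours. A bounded error would not suffice here, since the non-convexity that we want to remove is itself of constant order.

Section 2 states the model. Section 3 studies reduced cost-to-go functions, and Section 4 derives the error bound for one stage. Section 5 treats all stages, and Section 6 concludes.

## 2 Formulation of two-time-scale M-SMIPs

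We consider the problem
$$\min_{x_1\in X_1}\{c_1^\top x_1+Q_2(x_1):W_1x_1=b_1\},\tag{1}$$
where $Q_{T+1}\equiv0$ and, for $t=2,\dots,T$,
$$\begin{aligned}
Q_t(x_{t-1})&:=V_{t,N}(b_t-T_tx_{t-1}),\\
V_{t,n}(s)&:=\mathbb E_{\xi,\omega}\Big[\min_{(a,q)\in Y_{t,\xi}}\{q+V_{t,n-1}(s+\omega-a)\}\Big],\qquad n=1,\dots,N,\\
V_{t,0}(s)&:=\min_{x\in X_t}\{c_t^\top x+Q_{t+1}(x):W_tx=s\}.
\end{aligned}$$
The state $s\in\mathbb R^{m_t}$ is the outstanding balance. In an operating period, we observe a *type* $\xi\in\Xi_t$ and a noise vector $\omega$, which may depend on each other. We then choose an output $a$ with cost $q$. After $N$ periods, the balance is settled by a decision in
$$X_t:=\{x\in\mathbb Z_+^{l_t}\times\mathbb R_+^{\bar l_t}:A_tx=h_t\}.$$
As in [17], the deterministic rows allow for binary variables and capacity bounds. We write $P_t$ for the LP relaxation of $X_t$.

**Assumption 1**

(a) For every $t$, the matrices $W_t$ and $A_t$ are rational, and $W_tX_t=\mathbb R^{m_t}$.

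(b) Let $w_0=0$. If $w_1,\dots,w_T\ge0$ are not all zero and satisfy $A_tw_t=0$ and $W_tw_t+T_tw_{t-1}=0$ for all $t$, then $\sum_tc_t^\top w_t>0$.

(c) Each $\Xi_t$ is finite, and each type has positive probability. Each $Y_{t,\xi}$ is non-empty and compact, and its convex hull is a polytope.

(d) The pairs $(\xi,\omega)$ are independent across periods and identically distributed within each stage. The vector $\omega$ has a density, and $\mathbb E[e^{\theta|\omega|}]<\infty$ for some $\theta>0$.

Part (a) is complete recourse. Part (b) says that the deterministic problem has bounded level sets. The condition on $Y_{t,\xi}$ in (c) holds for any linear image of a non-empty bounded mixed-integer linear set. Appendix A.1 shows that all functions above are finite and lower semicontinuous, and that all minima are attained. Thus $V_{t,n}$ is the least expected cost of a nonanticipative, possibly randomized, policy [6]. All selections below are taken to be measurable.

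Throughout, $|\cdot|$ is the Euclidean norm. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on $T$, the matrices, the costs, the operating sets and the distributions. They never depend on $N$, on the state, or on the vectors $b_t$ and $h_t$. In particular, capacities may grow with $N$.

**Example 1** Let $V_0(s)=|s|$, and let there be one type, with costless outputs $a\in\{0,1\}$. Let $\omega$ be normal with mean $1/2$ and variance $\sigma^2$, and let $S_n$ be the sum of $n$ copies of $\omega$.

If $\sigma=0$, then $V_n(s)=\operatorname{dist}(s+n/2,\{0,\dots,n\})$. This function has distance $1/2$ from its convex envelope for every $n\ge1$, so some noise is needed.

Now let $\sigma>0$ and $s=0$. The settlement cost is always at least $\operatorname{dist}(S_n,\mathbb Z)$, whose mean tends to $1/4$. It exceeds this bound by at least $1/2$ if the balance just before the last operating decision lies outside $(-1,2)$. Hence
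$$\liminf_{n\to\infty}V_n(0)\ge\tfrac14+\tfrac12\,\mathbb P(|\omega-\tfrac12|\ge\tfrac32)>\tfrac14 .$$
If all noise is revealed in advance, the mixed-integer value tends to $1/4$ and the LP value tends to $0$. So neither aggregated model has a vanishing error.

We will use the aggregated LP for its slopes only.

**Definition 1** Let $V^*(\lambda):=\sup_s\{\lambda^\top s-V(s)\}$. The *lifted cut* of $V$ with slope $\lambda$ is the function $s\mapsto\lambda^\top s-V^*(\lambda)$. The supremum of all lifted cuts is the convex envelope $V^{**}\le V$.

The lifted cut is the highest valid cut with the given slope, as in the strengthened Benders cuts of [26].

## 3 Flatness of the reduced cost-to-go functions $\psi_k$

In this section and the next, we fix a stage and drop the index $t$. We call the vertices of $\operatorname{conv}Y_\xi$ *actions*; they belong to $Y_\xi$. We denote them by $(a_i,q_i)$, $i\in I_\xi$, where the index sets $I_\xi$ are disjoint. Let $p_\xi$ be the probability of type $\xi$, and put
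$$\gamma:=\tfrac12\min_\xi\, p_\xi/|I_\xi| .$$
A *plan* is a vector $\zeta=(z,x)$, in which $z_i$ counts the uses of action $i$ and $x$ is a settlement. Its total output and its type counts are
$$M\zeta:=\Big(\sum_ia_iz_i+Wx,\ \big(\textstyle\sum_{i\in I_\xi}z_i\big)_{\xi\in\Xi}\Big).$$
Correspondingly, the data of period $\tau$ form the vector $d_\tau:=(\omega_\tau,\mathbf 1_{\xi_\tau})$, where $\mathbf 1_\xi$ is a unit vector. Its mean is $\bar d$.

**Definition 2** A *system of reduced costs* consists of a vector $\bar c\ge0$ and continuous functions $\bar q_\xi\ge0$ on $Y_\xi$. The reduced cost of $x_j$ is $\bar c_j$, and that of $z_i$, $i\in I_\xi$, is $\bar q_\xi(a_i,q_i)$. We define
$$\begin{aligned}
\psi_0(s)&:=\min_{x\in X}\{\bar c^\top x:Wx=s\},\\
\psi_k(s)&:=\mathbb E\Big[\min_{(a,q)\in Y_\xi}\{\bar q_\xi(a,q)+\psi_{k-1}(s+\omega-a)\}\Big],
\end{aligned}$$
and $\Gamma_k:=\inf_s\psi_k(s)$.

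The function $\psi_0$ corresponds to the remainder term in Gomory's relaxation [12, 17]. The constants in this section may depend on an upper bound for the reduced costs, but not otherwise on their values.

Clearly, $0\le\Gamma_0\le\Gamma_1\le\cdots$. Moreover,
$$\psi_k(s')\le\psi_k(s)+C(1+|s-s'|),\tag{2}$$
and for every $\bar x\in P$ with $\bar c^\top\bar x=0$,
$$\psi_k(s)\le C(1+k+|s-W\bar x|).\tag{3}$$
For $k=0$, both bounds follow from the proximity bound in Lemma 7 of Appendix A.1. The recursion preserves (2) with the same constant, and (3) follows by taking arbitrary decisions for $k$ periods.

### 3.1 A tracking rule

Consider $n$ periods starting from $s$. After $\tau$ periods, the forecast of the total right-hand side is
$$D_\tau:=(s,0)+d_1+\dots+d_\tau+(n-\tau)\bar d .$$
Let $D\mapsto\zeta(D)=(z(D),x(D))$ be a Lipschitz map with $M\zeta(D)=D$. Let $u_{\tau,i}$ count the uses of action $i$ in the first $\tau$ periods. If type $\xi$ is observed in period $\tau+1$, the *tracking rule* plays an action $i\in I_\xi$ that maximizes $z_i(D_\tau)-u_{\tau,i}$. The state $s_\tau$ then satisfies
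$$(s_\tau,0)+(n-\tau)\bar d=M\big(z(D_\tau)-u_\tau,\ x(D_\tau)\big).\tag{4}$$

**Lemma 1** *The tracking rule plays $i$ in period $\tau+1$ only if $z_i(D_\tau)>0$. Moreover, for every $r\le n$ there is a random variable $Z\ge1$, determined by the first $r$ periods, with $\mathbb P(Z>y)\le Ce^{-\kappa y}$ for all $y\ge 0$, such that*
$$z_i(D_r)-u_{r,i}\ge2\gamma(n-r)-Z\quad\text{whenever }u_{r,i}>0 .$$
*The constants depend on $\zeta(\cdot)$ only through its Lipschitz constant $\Lambda$.*

*Proof* By (4), the numbers $z_i(D_\tau)-u_{\tau,i}$, $i\in I_\xi$, add up to $(n-\tau)p_\xi$. The largest is therefore at least $2\gamma(n-\tau)>0$, which proves the first claim. If the last use of $i$ up to time $r$ is in period $\tau+1$, then
$$z_i(D_r)-u_{r,i}\ge2\gamma(n-\tau)-1-\Lambda|D_r-D_\tau| .$$
So we may take $Z:=1+\max_{0\le\tau\le r}\{\Lambda|D_r-D_\tau|-2\gamma(r-\tau)\}$. The vector $D_r-D_{r-j}$ is a sum of $j$ centered i.i.d. vectors with an exponential moment. Bernstein's inequality gives
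$$\mathbb P(Z>1+y)\le\sum_{j\ge1}Ce^{-\kappa(j+y)}\le Ce^{-\kappa y}.\qquad\square$$

### 3.2 Near-minimizers of $\psi_k$

The tracking rule needs a target within reach. The next lemma moves a near-minimizer of $\psi_k$ close to any plan with zero reduced cost. It also shows that the target may be shifted along the large variables of that plan.

**Lemma 2** *There is a constant $C_0$ with the following property. Let $k\ge1$, and let $\bar x\in P$ satisfy $\bar c^\top\bar x=0$. Then there is a point $s^*$ with $|s^*-W\bar x|\le C_0k$ such that*
$$\psi_k(s^*+Ww)\le\Gamma_k+C(1+|w|)e^{-\kappa k}$$
*for every integer vector $w$ with $Aw=0$, $\bar c^\top w=0$, and $\bar x_j+w_j\ge C_0k$ whenever $w_j\neq0$.*

*Proof* Choose $s^\circ$ with $\psi_k(s^\circ)\le\Gamma_k+e^{-k}$, and let $x^\circ$ solve the LP relaxation of $\psi_0(s^\circ)$. Run an optimal policy for $\psi_k(s^\circ)$, and let $s^\circ+\Delta$ be its final state. Outside an event of probability at most $Ce^{-\kappa k}$, we have $|\Delta|\le Ck$. In that case, Lemma 7 gives an optimal settlement $x'$ with $|x'-x^\circ|\le C_1k$ for a constant $C_1$.

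Let $\bar x-x^\circ=\sum_i\alpha_ig_i$ be a conformal decomposition into circuits of $A$; see Appendix A.1. Define
$$w^\circ:=\sum_i\lfloor(\alpha_i-C_1k)^+\rfloor g_i,\qquad s^*:=s^\circ+Ww^\circ=W(x^\circ+w^\circ).$$
Then $|x^\circ+w^\circ-\bar x|\le Ck$. For a suitable $C_0$, this yields $|s^*-W\bar x|\le C_0k$ and $|x'+w^\circ-\bar x|\le C_0k$.

Suppose that $w^\circ_j<0$. Then all $g_{ij}\le0$, and some circuit with $g_{ij}\le-1$ has had its coefficient reduced by at least $C_1k$. Thus $x_j^\circ+w_j^\circ\ge\bar x_j+C_1k$. It follows that $x'+w^\circ\ge0$, and the conditions on $w$ give $x'+w^\circ+w\in X$. Furthermore, $\bar c_j>0$ implies $\bar x_j=0$ and hence $w_j^\circ\le0$. So $\bar c^\top(w^\circ+w)\le0$.

Starting from $s^*+Ww$, we copy the operating decisions of the policy above and settle with $x'+w^\circ+w$. This costs no more than the original policy. On the exceptional event, we settle optimally instead, at a cost of at most $C(k+|w|+|\Delta|)$ by (3). The Cauchy–Schwarz inequality completes the proof. $\square$

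The tracking rule misses its target by a random amount of constant order, so (2) alone would leave a constant error. We replace it by a multiplicative estimate of Harnack type. The proof uses coupling by change of measure, an idea known from diffusion processes [2].

**Lemma 3** *There are $\delta_0>0$ and $H_0$ such that, for all integers $H\ge H_0$ and $k\ge H^3$ and all $s,s'$ with $|s'-s|\le\delta_0H$,*
$$\psi_k(s')-\Gamma_{k-H^3}\le3\big(\psi_k(s)-\Gamma_{k-H^3}\big)+Ce^{-\kappa H}.$$

*Proof* Let $f(\xi,\omega)$ be the joint density of type and noise, and define
$$\varphi_\delta(\xi,\omega):=\min\{f(\xi,\omega),f(\xi,\omega+\delta)\}.\tag{5}$$
Translation is continuous in $L^1$. Hence there is $\delta_0>0$ such that $\varphi_\delta$ has mass at least $1/2$ whenever $|\delta|\le\delta_0$. Put $\delta:=(s'-s)/H$, $\ell:=H^3$ and $\beta:=4/H^2\le1$.

Fix an optimal policy for $\psi_k(s)$. As a function of the first $\ell$ observations, let
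$$G:=\sum_{\tau\le\ell}\bar q_\tau+\psi_{k-\ell}(s_\ell)-\Gamma_{k-\ell}\ \ge0,$$
where $\bar q_\tau$ is the reduced cost incurred in period $\tau$. Then $\mathbb E[G]=\psi_k(s)-\Gamma_{k-\ell}$. By (2), $G$ differs from a constant by at most $C(\ell+\sum_{\tau\le\ell}|\omega_\tau|)$. So $\|G\|_{L^2}\le\mathbb E[G]+C\ell$.

Starting from $s'$, we simulate this policy from $s$ and copy its decisions. We always report the true type to the simulation. With probability $\beta\varphi_\delta(\xi,\omega)/f(\xi,\omega)$, we report $\omega+\delta$ instead of $\omega$, and call this a *jump*. After $H$ jumps, the simulated and the true state coincide, and we report truthfully from then on. Until that time, each period has a jump with probability at least $2/H^2$. By Chernoff's bound, fewer than $H$ jumps occur in $\ell$ periods with probability at most $e^{-H/4}$. In that case, the two states differ by at most $\delta_0H$.

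While jumps are allowed, a report has density
$$f-\beta\varphi_\delta+\beta\varphi_\delta(\cdot,\cdot-\delta)=f\,(1+\beta\vartheta),$$
where $|\vartheta|\le1$ and $\vartheta$ has mean zero under $f$. Let $\pi_\tau\in[0,1]$ be the conditional probability, given the earlier reports, that jumps are still allowed in period $\tau$. The likelihood ratio of the reports with respect to the true law is
$$\rho=\prod_{\tau\le\ell}(1+\beta\pi_\tau\vartheta_\tau)\le\exp\Big(\sum_{\tau\le\ell}\beta\pi_\tau\vartheta_\tau\Big).$$
Under the true law, the exponent is a martingale with increments bounded by $\beta$, and $\ell\beta^2=16/H$. The Azuma–Hoeffding bounds give $\mathbb P(\rho>2)\le e^{-\kappa H}$ and $\mathbb E[\rho^4]\le C$. By (2), the non-negativity of $G$, and Hölder's inequality,
$$\begin{aligned}
\psi_k(s')-\Gamma_{k-\ell}&\le\mathbb E[\rho G]+CHe^{-H/4}\\
&\le2\mathbb E[G]+\|G\|_{L^2}\|\rho\|_{L^4}\,\mathbb P(\rho>2)^{1/4}+CHe^{-H/4}.
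\end{aligned}$$
For $H$ large, this is at most $3\mathbb E[G]+Ce^{-\kappa H}$. $\square$

### 3.3 States where $\psi_K$ is almost minimal

**Definition 3** A set $J$ of plan variables is *flexible* if $M$ maps the subspace $\{(z,x):\operatorname{supp}(z,x)\subseteq J,\ Ax=0\}$ onto $\mathbb R^m\times\mathbb R^\Xi$. For each flexible $J$, we fix a linear right inverse $R_J$ of $M$ with values in this subspace.

**Theorem 1** *Let Assumption 1 hold, and let $K\ge1$. Suppose that $(s,0)+K\bar d=M\zeta$ for a plan $\zeta=(z,\bar x)$ with $z\ge0$ and $\bar x\in P$. Suppose further that all positive variables of $\zeta$ have zero reduced cost, and that $J:=\{j:\zeta_j\ge\gamma K\}$ is flexible. Then*
$$\Gamma_K\le\psi_K(s)\le\Gamma_K+C\exp(-\kappa K^{1/4}).$$

*Proof* Since $\sum_iz_i=K$, we have $|s-W\bar x|\le CK$, and so $\psi_K(s)\le CK$ by (3). We may therefore assume that $K$ is large. Let $H:=\lfloor(\theta K)^{1/4}\rfloor$, where $\theta\in(0,1/2)$ is a small constant. Fix $k\in\{H^3,2H^3,\dots,H^4\}$, take $s^*$ from Lemma 2, and put $v:=s^*-W\bar x$.

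We apply the tracking rule for $n:=K-k$ periods, as if the initial state were $s-v$, with the affine map
$$\zeta(D):=\zeta+R_J(D-M\zeta).$$
Every $\zeta(D)$ is supported in the support of $\zeta$. By Lemma 1, the rule thus plays only actions with zero reduced cost. Hence $\psi_K(s)\le\mathbb E[\psi_k(s')]$, where by (4) the true final state is
$$s'=v+\sum_ia_i\big(z_i(D_n)-u_{n,i}\big)+Wx(D_n).\tag{6}$$

Take $Z$ from Lemma 1 with $r=n$. For a small constant $\delta_1>0$, consider the event
$$E:=\{|\zeta(D_n)-\zeta|\le\gamma K/2,\ \ Z\le\delta_1H\}.$$
We have $|D_0-M\zeta|\le Ck\le C\theta K$. For $\theta$ small, Bernstein's inequality and Lemma 1 therefore give $\mathbb P(E^c)\le Ce^{-\kappa H}$. We may also assume that $C_0k\le\gamma K/4$.

On $E$, we have $z(D_n)\ge0$. Thus $z_i(D_n)-u_{n,i}\ge-Z$ for every $i$, whether or not $i$ has been played. These numbers add up to zero, so $|z(D_n)-u_n|\le CZ$.

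The vector $x(D_n)-\bar x$ lies in the rational subspace of vectors in $\ker A$ that are supported in $J$. It is therefore within distance $C$ of an integer vector $w$ in that subspace. This $w$ satisfies the conditions of Lemma 2, and $|w|\le CK$. By (6), for $\delta_1$ small,
$$|s'-(s^*+Ww)|\le CZ\le\delta_0H .$$
On $E$, we now apply Lemmas 2 and 3. On $E^c$, we use (3) and the Cauchy–Schwarz inequality. This gives
$$\psi_K(s)\le\Gamma_{k-H^3}+3(\Gamma_k-\Gamma_{k-H^3})+CKe^{-\kappa H}.$$
In terms of $\Delta_k:=\psi_K(s)-\Gamma_k$, this reads
$$\Delta_k\le\tfrac23\Delta_{k-H^3}+CKe^{-\kappa H}.$$
We iterate over the $H$ values of $k$, starting from $\Delta_0\le CK$, and obtain $\Delta_{H^4}\le CKe^{-\kappa H}$. Since $\Gamma_K\ge\Gamma_{H^4}$, the theorem follows. $\square$

## 4 Asymptotic convexity of the value function $V_n$

We now turn Theorem 1 into a statement about cuts. Write $Q:=Q_{t+1}$. We assume that the later stages provide a convex function $F$ with almost correct slopes, and a policy with cost-to-go $\widetilde Q$. Section 5 verifies this by induction. We need one structural property of $F$.

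**Definition 4** Let $\mathcal H$ be a finite set of linear forms. Vectors $v,v'$ are *$\mathcal H$-aligned* if $\phi(v)\phi(v')\ge0$ for all $\phi\in\mathcal H$. A function $F$ with values in $\mathbb R\cup\{+\infty\}$ is *$\mathcal H$-supermodular* if, for all $x$ and all aligned $v,v'$,
$$F(x+v)+F(x+v')\le F(x)+F(x+v+v').$$

**Assumption 2** There are $L>0$, $\epsilon\ge0$ and a finite set $\mathcal H$ such that the following hold.

(a) $F$ is convex, differentiable and $\mathcal H$-supermodular, and $F-Q$ is bounded. Moreover, $|\nabla F|\le L$ and $|\nabla F(x)-\nabla F(x')|\le L(1+|x-x'|)/\sqrt N$.

(b) For all $x$, we have $Q(x)\le\widetilde Q(x)\le\nabla F(x)^\top x-Q^*(\nabla F(x))+\epsilon$.

In this section, constants may also depend on $L$ and $\mathcal H$, but not on $\epsilon$ or on the bound for $F-Q$.

The lifted cut at a point $\bar x$ is also accurate nearby. Let $\mu=\nabla F(\bar x)$ and $\mu'=\nabla F(x)$. Part (b) at $x$ gives $\widetilde Q(x)\le\mu'^\top(x-\bar x)+Q(\bar x)+\epsilon$. Using (b) at $\bar x$ and then (a), we obtain
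$$\widetilde Q(x)\le\mu^\top x-Q^*(\mu)+2\epsilon+L(1+|x-\bar x|)^2/\sqrt N.\tag{7}$$

### 4.1 The aggregated problem

For $D\in\mathbb R^m\times\mathbb R^\Xi_+$, define
$$\Phi(D):=\min\Big\{\sum_iq_iz_i+c^\top x+F(x):\ M(z,x)=D,\ z\ge0,\ x\in P\Big\}.\tag{8}$$
Its set of optimal plans is non-empty and compact; see Appendix A.1.

An optimal plan $(z,\bar x)$ remains optimal if $F$ is replaced by the linear function with slope $\mu:=\nabla F(\bar x)$. Choose an optimal dual solution of this LP. Denote the multipliers of the balance rows, the type rows and $Ax=h$ by $\lambda$, $\eta$ and $\chi$, respectively. Then
$$\bar q_\xi(a,q):=q-\lambda^\top a-\eta_\xi,\qquad\bar c:=c+\mu-W^\top\lambda-A^\top\chi\tag{9}$$
is a system of reduced costs, and it vanishes on the positive variables of the plan. The matrix is fixed and the costs are bounded. By choosing the dual solution in a minimal face, we can therefore ensure that $|(\lambda,\eta,\chi)|\le C$. Since $F$ is convex, $(\lambda,\eta)$ is a subgradient of $\Phi$ at $D$.

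Let $2\le n\le N$, $1\le K\le n/2$ and $r:=n-K$. With $D_r$ as in Section 3.1, the *aggregated value function* is
$$\overline V_n(s):=\mathbb E[\Phi(D_r)].$$
It treats the first $r$ observations as simultaneous and replaces the last $K$ by their mean. The next three lemmas are proved in Appendix A.2. Their constants do not depend on $n$ or $K$.

**Lemma 4** *There is a $C$-Lipschitz map $D\mapsto\zeta(D)$ of optimal plans for (8). Moreover, $\overline V_n$ is $\mathcal H'$-supermodular for a finite set $\mathcal H'$ that depends only on $\mathcal H$, $M$ and $A$.*

**Lemma 5** *The function $\overline V_n$ is convex and differentiable, with $|\nabla\overline V_n|\le C$ and*
$$|\nabla\overline V_n(s)-\nabla\overline V_n(s')|\le C(1+|s-s'|)/\sqrt n .$$

**Lemma 6** *The set $\{j:\zeta_j(D_r)\ge\gamma K\}$ is flexible with probability at least $1-CK/\sqrt n$.*

### 4.2 A uniform error bound

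**Definition 5** The *two-phase policy* for $n$ periods acts as follows.

1. In the first $r$ periods, it applies the tracking rule with the map of Lemma 4.
2. It then computes $\bar x:=x(D_r)$ and the reduced costs (9) of the plan $\zeta(D_r)$. In the last $K$ periods, it follows an optimal policy for $\psi_K$. It settles with an optimal solution of $\psi_0(s_n)$ closest to $\bar x$.

Its expected cost from $s$, with continuation cost $\widetilde Q$, is denoted by $\widetilde V_n(s)$.

**Theorem 2** *Let Assumptions 1 and 2 hold, and let $K=\min\{\lceil C_*(\log n)^4\rceil,\lfloor n/2\rfloor\}$ for a sufficiently large constant $C_*$. Then, for all $2\le n\le N$ and all $s$, with $\bar\lambda:=\nabla\overline V_n(s)$,*
$$V_n(s)\le\widetilde V_n(s)\le\bar\lambda^\top s-V_n^*(\bar\lambda)+2\epsilon+C\frac{(\log n)^8}{\sqrt n}.$$

*Proof* The first inequality holds because $Q\le\widetilde Q$. For the second, fix $s$. The quantities $\bar x,\mu,\lambda,\eta,\chi$ and $\Gamma_K$ associated with $D_r$ are determined by $s$ and the first $r$ observations. They do not depend on any decisions. Also, $\mathbb E[\lambda]$ is a subgradient of $\overline V_n$ at $s$, so $\mathbb E[\lambda]=\bar\lambda$.

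*A valid cut.* Consider any policy starting from any state $s'$, with decisions $(a_\tau,q_\tau)$ and settlement $x$. We evaluate it with the prices that belong to $s$. Since $\sum_\tau a_\tau+Wx=s'+\sum_\tau\omega_\tau$, definition (9) gives the pathwise identity
$$\sum_{\tau\le n}q_\tau+(c+\mu)^\top x=\sum_{\tau\le n}\bar q_\tau+\bar c^\top x+(\lambda,\eta)^\top D_n+\chi^\top h+\lambda^\top(s'-s).\tag{10}$$
The prices anticipate the first $r$ observations, as in an information relaxation [7]. This is harmless, because the first $r$ reduced costs are non-negative on every path. Given these observations, the remaining reduced costs have expectation at least $\Gamma_K$, and $D_n$ has expectation $D_r$. Finally, $Q(x)\ge\mu^\top x-Q^*(\mu)$. Hence, for all $s'$,
$$V_n(s')\ge\alpha+\bar\lambda^\top(s'-s),\qquad\alpha:=\mathbb E\big[\Gamma_K+(\lambda,\eta)^\top D_r+\chi^\top h-Q^*(\mu)\big].$$
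The number $\alpha$ is finite, since $Q^*(\mu)$ is bounded by Appendix A.1. It follows that $\alpha\le\bar\lambda^\top s-V_n^*(\bar\lambda)$.

*Tightness at $s$.* Apply (10) to the two-phase policy with $s'=s$, and use (7). This yields
$$\widetilde V_n(s)-\alpha\le2\epsilon+\mathbb E\Big[\sum_{\tau\le r}\bar q_\tau+\psi_K(s_r)-\Gamma_K+\frac L{\sqrt N}(1+|x-\bar x|)^2\Big].\tag{11}$$
By Lemma 7, the conditional expectation of $(1+|x-\bar x|)^2$ at time $r$ is at most $C(K+|s_r-W\bar x|)^2$. By (4), the remaining plan $\zeta':=(z(D_r)-u_r,\bar x)$ satisfies
$$(s_r,0)+K\bar d=M\zeta'.\tag{12}$$
Let $E_1:=\{Z\le\gamma K\}$, with $Z$ from Lemma 1, and let $E_2$ be the event in Lemma 6.

On $E_1$, every action played so far has $\zeta'_i\ge\gamma K$. It is therefore positive in $\zeta(D_r)$ and has zero reduced cost, so the sum in (11) vanishes. Moreover, $0\le\zeta'\le\zeta(D_r)$, and every variable that is at least $\gamma K$ in $\zeta(D_r)$ is also at least $\gamma K$ in $\zeta'$. By (12), $|s_r-W\bar x|\le CK$.

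On $E_1\cap E_2$, Theorem 1 thus applies to $\zeta'$. It gives $\psi_K(s_r)-\Gamma_K\le C\exp(-\kappa K^{1/4})$.

On $E_1\setminus E_2$, which has probability at most $CK/\sqrt n$, the bound (3) gives $\psi_K(s_r)\le CK$.

On $E_1^c$, which has probability at most $Ce^{-\kappa K}$, equation (12) still gives $|s_r-W\bar x|\le Cn$. So the bracket in (11) has conditional expectation at most $Cn^2$.

Combining the three cases and using $n\le N$, we find
$$\widetilde V_n(s)-\alpha\le2\epsilon+C\Big(\exp(-\kappa K^{1/4})+\frac{K^2}{\sqrt n}+n^2e^{-\kappa K}\Big).$$
For $K=\lceil C_*(\log n)^4\rceil$ with $C_*$ large, this is the stated bound. The other value of $K$ occurs for only finitely many $n$, and these are covered by increasing $C$. $\square$

**Remark 1** In the last stage, $F=Q=0$ and $\alpha=\mathbb E[\Phi(D_r)+\Gamma_K]$. So $V_n$ is approximated by an LP value plus a shift that depends only on the dual prices. This parallels the shifted LP relaxation of [22]. There, the shift is the mean of a periodic function. Here, it is the infimum of a dynamic program.

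## 5 Asymptotic convexity for two-time-scale M-SMIPs

### 5.1 Simultaneous convexity in all stages

Put $\overline Q_{T+1}\equiv\widetilde Q_{T+1}\equiv0$. For $t=T,\dots,2$, let $\overline V_{t,n}$ and $\widetilde V_{t,n}$ be the functions of Section 4 with $F=\overline Q_{t+1}$ and $\widetilde Q=\widetilde Q_{t+1}$, and with $K$ as in Theorem 2. Define
$$\overline Q_t(x):=\overline V_{t,N}(b_t-T_tx),\qquad\widetilde Q_t(x):=\widetilde V_{t,N}(b_t-T_tx).$$
The $\overline Q_t$ are the cost-to-go functions of a stochastic *linear* program with $T$ stages. Problem (1), in contrast, has $1+(T-1)(N+1)$ decision epochs.

**Theorem 3** *Under Assumption 1, there is a constant $C$, independent of $N$ and of all $b_t$ and $h_t$, such that for all $t=2,\dots,T$ and $2\le n\le N$,*
$$\|V_{t,n}-V_{t,n}^{**}\|_\infty\le C\frac{(\log n)^8}{\sqrt n},\qquad\|Q_t-Q_t^{**}\|_\infty\le C\frac{(\log N)^8}{\sqrt N}.$$
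*At each point, these bounds already hold for the lifted cut whose slope is the gradient of $\overline V_{t,n}$, respectively $\overline Q_t$, at that point.*

*Proof* We show by backward induction that $(\overline Q_t,Q_t,\widetilde Q_t)$ satisfies Assumption 2 with $\epsilon_t\le C(\log N)^8/\sqrt N$, and with $L$ and $\mathcal H$ independent of $N$ and of the right-hand sides. For $t=T+1$, this is trivial.

Suppose that it holds for $t+1$. Part (a) for $t$ follows from Lemmas 4 and 5, after composition with $x\mapsto b_t-T_tx$, and from Appendix A.1. The same composition turns a valid cut for $V_{t,N}$ with slope $\bar\lambda$ into a valid cut for $Q_t$ with slope $-T_t^\top\bar\lambda$. Hence Theorem 2 gives part (b) with
$$\epsilon_t=2\epsilon_{t+1}+C(\log N)^8/\sqrt N .$$
This completes the induction and proves the claims for $Q_t$.

The claims for $V_{t,n}$ follow from Theorem 2, because $(\log N)^8/\sqrt N\le C(\log n)^8/\sqrt n$ for $2\le n\le N$. $\square$

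### 5.2 An asymptotically optimal policy

Let $\bar x_1$ minimize $c_1^\top x+\overline Q_2(x)$ over $\{x\in P_1:W_1x=b_1\}$, and put $\mu:=\nabla\overline Q_2(\bar x_1)$. Let $\tilde x_1$ be an optimal solution, closest to $\bar x_1$, of the deterministic problem
$$\min_{x\in X_1}\{(c_1+\mu)^\top x:W_1x=b_1\}.\tag{13}$$

**Theorem 4** *Let Assumption 1 hold, and let $N\ge2$. The policy that selects $\tilde x_1$ and then uses the two-phase policy in every stage is feasible and nonanticipative. Its expected cost exceeds the optimal value of (1) by at most $C(\log N)^8/\sqrt N$.*

*Proof* Feasibility and nonanticipativity hold by construction. The point $\bar x_1$ solves the LP relaxation of (13), so $|\tilde x_1-\bar x_1|\le C$ by Lemma 7. Let $x$ be feasible in (1). By (7) and the optimality of $\tilde x_1$ in (13),
$$\begin{aligned}
c_1^\top\tilde x_1+\widetilde Q_2(\tilde x_1)&\le(c_1+\mu)^\top x-Q_2^*(\mu)+2\epsilon_2+C/\sqrt N\\
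&\le c_1^\top x+Q_2(x)+2\epsilon_2+C/\sqrt N .
\end{aligned}$$
The bound on $\epsilon_2$ from the proof of Theorem 3 gives the result. $\square$

The gap is additive, while the total cost is typically of order $N$. Our last example shows that convexity can fail if the balance is not carried freely between settlements.

**Example 2** Take costless outputs $a\in\{0,1\}$, and let $\omega$ be uniform on $[1/4,3/4]$. Instead of a settlement cost, charge $|s_j|$ after every period $j$. From $|s|\le1/2$, the state can be kept in $[-1/2,1/2]$, and doing so is optimal. Thus, on this interval, the $n$-period value is
$$U_n(s)=\sum_{j=1}^n\mathbb E[\operatorname{dist}(s+S_j,\mathbb Z)],$$
where $S_j$ is the accumulated noise. For odd $k\ge1$, let $\hat f_k:=\mathbb E[\cos2\pi k\omega]$. Then $\hat f_1=-2/\pi$ and $|\hat f_k|=2/(\pi k)$. The Fourier series of $\operatorname{dist}(\cdot,\mathbb Z)$ gives
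$$U_n(0)-U_n(\pm\tfrac12)=-\frac4{\pi^2}\sum_{k\text{ odd}}\frac1{k^2}\sum_{j=1}^n\hat f_k^{\,j}\ge\frac4{\pi^2}\Big[\frac2\pi-\frac4{\pi^2}-\Big(\frac{\pi^2}8-1\Big)\frac2{3\pi-2}\Big]>0.06$$
for every $n\ge1$. So $U_n$ does not become convex.

## 6 Conclusion

Asymptotic convexity does not require any single observation to be highly variable. In the two-time-scale model of Assumption 1, arbitrarily small noise convexifies the cost-to-go functions as the number of operating periods grows, even though the decisions may cancel most of that noise. An aggregated LP may then have incorrect values, but its slopes are accurate enough to give almost tight cuts and an almost optimal policy.

Our constants are not explicit. They depend on the noise distribution, and our induction makes them grow at least exponentially in $T$. We also do not claim that the rate is optimal. Computing the intercepts of the cuts, or the second phase of the policy, still requires a dynamic program with $O((\log N)^4)$ periods.

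Two extensions remain open. The first is to allow a continuum of types, such as continuously distributed prices. The second is to allow operating states that link consecutive periods, such as minimum up-times. Our tracking argument uses finitely many actions that can be reordered freely, so both extensions need a different analysis.

## Appendix A.1. Proximity and well-posedness

For a rational matrix $B$, there is a finite set of non-zero integer vectors in $\ker B$, its *circuits*, with the following property. Every $v\in\ker B$ can be written as $\sum_i\alpha_ig_i$, with $\alpha_i\ge0$ and with no more circuits $g_i$ than $B$ has columns, such that each non-zero $g_{ij}$ has the same sign as $v_j$. This is a *conformal decomposition*. The following consequence is due to Cook, Gerards, Schrijver and Tardos [9].

**Lemma 7** *There is a constant $C$, depending only on $W$ and $A$, with the following property. Suppose that $\bar x$ minimizes a linear function over $\{x\in P:Wx=W\bar x\}$. Then, for every $s$, this function has a minimizer $x$ over $\{x\in X:Wx=s\}$ with $|x-\bar x|\le C(1+|s-W\bar x|)$.*

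*Proof* By [23, Theorem 10.5], the LP with right-hand side $s$ has an optimal solution $x'$ with $|x'-\bar x|\le C|s-W\bar x|$. For any mixed-integer feasible $x$, decompose $x-x'=\sum_i\alpha_ig_i$ into circuits of the stacked matrix $(W;A)$, and put $w:=\sum_i\lfloor\alpha_i\rfloor g_i$. Since $x'+w$ is feasible in the LP, $w$ has non-negative cost. So $x-w$ is mixed-integer feasible, costs no more than $x$, and lies within distance $C$ of $x'$. Compactness completes the proof. $\square$

Next, we verify well-posedness. Let $Q^0_{T+1}\equiv0$ and
$$Q_t^0(x):=\min\{c_t^\top w+Q^0_{t+1}(w):w\ge0,\ A_tw=0,\ W_tw=-T_tx\}.$$
By Assumption 1(a), $W_t$ maps the recession cone of $P_t$ onto $\mathbb R^{m_t}$. Together with Assumption 1(b), this shows that $Q_t^0$ is finite, polyhedral and positively homogeneous. Moreover, $c_t^\top w+Q^0_{t+1}(w)>0$ for every non-zero $w\ge0$ with $A_tw=0$ and $W_tw=0$.

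Suppose that a lower semicontinuous continuation cost is at finite uniform distance from $Q^0_{t+1}$. Then the settlement problem and problem (8) have compact level sets, locally uniformly in the right-hand side. Their minima are thus attained and lower semicontinuous, and the operating recursion preserves lower semicontinuity by Fatou's lemma.

By Hoffman's bound and Lemma 7 with zero costs, the feasible sets for a given $s$ in $X_t$, in $P_t$ and in the recession cone of $P_t$ are at bounded Hausdorff distance from each other. Finitely many operating periods change the value by a bounded amount. By backward induction, both $Q_t$ and $\overline Q_t$ are therefore at finite uniform distance from $Q_t^0$. This distance may depend on $N$ and on the right-hand sides, and it does not enter our constants.

Finally, the conjugate of $Q_t^0$ takes only the values $0$ and $+\infty$. So $Q_t^*$ is bounded on the set of gradients of $\overline Q_t$.

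## Appendix A.2. Proofs of Lemmas 4, 5 and 6

The next lemma gives a sensitivity bound that does not depend on the distributions in later stages. It is a continuous counterpart of the scenario-independent Graver and proximity bounds in [3, 10].

**Lemma 8** *For every finite $\mathcal H$ and every matrix $B$, there are a finite set $\mathcal H'$ and a constant $C$ with the following property. Let $G$ be $\mathcal H$-supermodular, and suppose that $\Theta(b):=\min\{G(y):By=b\}$ is attained whenever $\Theta(b)<+\infty$. Then $\Theta$ is $\mathcal H'$-supermodular. Moreover, if $y$ is optimal for $b$ and $\Theta(b')<+\infty$, then some optimal solution for $b'$ lies within distance $C|b-b'|$ of $y$.*

*Proof* The sign patterns of the forms in $\mathcal H$ cover the space by finitely many closed polyhedral cones. Any two vectors in the same cone are aligned. Write each cone as $\{R\alpha:\alpha\ge0\}$. For each such $R$, extend every linearly independent set of columns of $BR$ to a basis of the right-hand side space. Let $\mathcal H'$ consist of the coordinate forms of all these bases.

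Let $\delta$ and $\delta'$ be $\mathcal H'$-aligned. Let $y$ and $y'$ be optimal for $b$ and $b+\delta+\delta'$, respectively. For one of the cones, $y'-y=R\alpha$, where $\alpha$ lies in the polyhedron $\{\alpha\ge0:BR\alpha=\delta+\delta'\}$. Write $\alpha=\sum_k\theta_k\alpha^k+\alpha^0$ as a convex combination of vertices $\alpha^k$ plus a recession direction $\alpha^0\ge0$.

The support of $\alpha^k$ indexes independent columns of $BR$. In the associated basis, $\delta+\delta'$ has positive coordinates on these columns and zero coordinates elsewhere. By alignment, both $\delta$ and $\delta'$ have non-negative coordinates on these columns and zero coordinates elsewhere. So there is a vector $\beta^k$ with
$$0\le\beta^k\le\alpha^k,\qquad BR\beta^k=\delta,\qquad|\beta^k|\le C|\delta| .$$
Put $v:=R\sum_k\theta_k\beta^k$ and $v':=y'-y-v$. Both lie in the cone, $Bv=\delta$, and $Bv'=\delta'$. Hence
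$$\Theta(b+\delta)+\Theta(b+\delta')\le G(y+v)+G(y+v')\le\Theta(b)+\Theta(b+\delta+\delta').$$
This proves the first claim. For the second, take $\delta=b'-b$ and $\delta'=0$. Then $G(y+v')\ge\Theta(b)$, so $y+v$ is optimal for $b'$, and $|v|\le C|\delta|$. $\square$

*Proof of Lemma 4.* Add the coordinate forms to $\mathcal H$. The objective of (8), extended by $+\infty$ outside the non-negative orthant, is supermodular for this larger set. Apply Lemma 8 with $B(z,x):=(M(z,x),Ax)$. Supermodularity is preserved by restriction to the variable $s$, by translation and by expectation. This gives the claim for $\overline V_n$.

Lemma 8 also shows that the compact convex set of optimal plans is Lipschitz in $D$ for the Hausdorff distance. The Steiner point of a non-empty compact convex set belongs to that set and is Lipschitz for this distance, with a constant depending only on the dimension [5, Section 9.4]. We take $\zeta(D)$ to be this point. $\square$

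*Proof of Lemma 5.* In its first $m$ arguments, $\Phi$ is convex and $C$-Lipschitz, because $|\lambda|\le C$. Given the types, the first $m$ components of $D_r$ have a density. Hence $\overline V_n$ is convex and differentiable, with $\nabla\overline V_n(s)=\mathbb E[\nabla_s\Phi(D_r)]$. It remains to bound the total variation distance between $D_r$ and $D_r+(s'-s,0)$. By the triangle inequality, it suffices to prove the bound $C/\sqrt n$ for shifts $|\delta|\le\delta_0$.

We use the splitting behind Mineka's coupling [18]. With $\varphi_\delta$ from (5), we have $f\ge\frac12\varphi_\delta+\frac12\varphi_\delta(\cdot,\cdot-\delta)$. Thus, with probability at least $1/2$, the noise of a period contains a summand that equals $0$ or $\delta$ according to an independent fair coin. Let $\nu$ be the number of such periods, and condition on everything except the coins. The distance is then at most that between a symmetric binomial variable with $\nu$ trials and its unit shift, which is at most $(\nu+1)^{-1/2}$. Since $r\ge n/2$, the expectation of this bound is at most $C/\sqrt n$. $\square$

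*Proof of Lemma 6.* The component of $D_r$ for type $\xi$ is at least $Kp_\xi$. So the set in the lemma always contains an action of every type.

Fix a set $J$ that has this property and is not flexible. There is a vector $\theta\ne0$ orthogonal to $M\zeta$ for all $\zeta=(z,x)$ supported in $J$ with $Ax=0$. Hence there is a vector $\theta'$ such that $\theta^\top M\zeta=\theta'^\top Ax$ for all $\zeta$ supported in $J$. The first $m$ components of $\theta$ are not all zero, since otherwise the actions in $J$ would force $\theta=0$. Therefore $\theta^\top d_1$ has positive variance.

If the set in the lemma equals $J$, then all variables outside $J$ are smaller than $\gamma K$, and so
$$|\theta^\top D_r-\theta'^\top h|\le CK .$$
By the Berry–Esseen theorem, this event has probability at most $CK/\sqrt n$, uniformly in $s$ and $h$. Summing over the finitely many sets $J$ proves the lemma. $\square$
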